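\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\id}{\mathrm{id}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{supplemma}{Lemma}
\renewcommand{\thesupplemma}{S.\arabic{supplemma}}

\title{The First-Order Price of Kullback--Leibler Misspecification\\ in Sparse Two-Community Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for community recovery are usually computed under a stochastic block model that is not exactly true. We determine how much accuracy is lost when the truth is only known to lie in a Kullback--Leibler ball around the model. We treat the symmetric two-block model with known, fixed average degree $c$ and contrast $\theta\in(-1,1)$, everywhere above the Kesten--Stigum threshold $c\theta^2=1$, under squared loss for the co-membership matrix. First, for all radii with $C_n\to\infty$ and $C_n=o(n)$, the minimax risk exceeds the Bayes risk by an explicit positive constant times $\sqrt{C_n/n}$, to first order. We compute this constant both for balls around the posterior and for balls around the joint law of graph and labels. Second, the nominal Bayes rule attains it. Uniformly over the joint ball, an oracle that knows the true law improves on this rule by only $o(\sqrt{C_n/n})$. Third, if $\Delta=c\theta^2-1$ tends to zero after $n\to\infty$, with $\theta$ fixed, the fraction of the Bayes advantage that is lost is asymptotic to $4\sqrt{C_n/(n\Delta^3)}$ for the posterior ball. It is $\sqrt2$ times larger for the joint ball.
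\end{abstract}

\section{Introduction}

Sparse networks are often summarized by a division of their vertices into two groups, and a Bayesian analysis of this division usually starts from the stochastic block model (SBM). When the symmetric two-block model is correct, its limits are well understood. Nontrivial recovery is possible exactly above the Kesten--Stigum threshold \citep{DKMZ,MNS15,Massoulie,MNS18}, and the best accuracy is that of belief propagation on a tree \citep{MNS16,YP}. An analyst who regards the model as an approximation faces a further question:

\medskip
\emph{If the true law is within Kullback--Leibler divergence $C$ of the block model, how much accuracy is lost, and how much of that loss could a better procedure avoid?}
\medskip

\citet{PRLC} proposed to study network decisions through the Kullback--Leibler (KL) neighborhoods of \citet{WH}. For a fixed posterior and $C\downarrow0$, the worst-case expected loss increases by about $\sqrt{2C}$ times the standard deviation of the loss; see also \citet{Lam}. \citet{PRLC} turn this into a sharp constant and a critical exponent for functionals of a finite-dimensional parameter with an asymptotically normal posterior.

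Community labels lie outside that theory. There are $n$ of them, their posterior does not contract, and it is a spin system on a random graph. The relevant radii also grow with $n$, since a fixed change in the edge rates moves the joint law by a divergence of order $n$. A ball of radius $C$ contains laws concentrated on events of probability $e^{-C}$, so neither a variance calculation nor a central limit theorem determines the worst case.

\paragraph{Robustness to corruptions and robustness to misspecification.}
Work on robust community detection has mostly allowed an adversary to edit the graph. \citet{DdNS} obtained weak recovery down to the threshold under a small linear number of edits. \citet{HHMRS} proved that for every $\varepsilon>0$ there is an $\eta>0$ such that accuracy within $\varepsilon$ of the optimum survives $\eta n$ edits, with a nearly linear time algorithm. Their main theorem is a continuity statement. For KL perturbations we find the modulus of continuity with its exact constant, but we make no algorithmic claim.

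On the probabilistic side, the closest result is that of \citet{EKJ}, who computed the limiting variance of the overlap in the dense spiked Wigner model. Our constants involve operator analogues of the two eigenvalues in their calculation. At bounded degree, the cavity analyses of \citet{CKPZ} and \citet{DM} describe the posterior at the level of laws of large numbers. We need its response to exponential tilts throughout the moderate deviation range.

\paragraph{Results.}
Theorem~\ref{thm:main} gives the minimax risk under squared loss to first order, for all parameters above the threshold and all radii $1\ll C\ll n$. It covers the posterior ball of \citet{WH}. It also covers the ball around the joint law, in the spirit of \citet{HS}, where the graph itself may be atypical and no independence or exchangeability is imposed. Theorem~\ref{thm:regret} shows that knowing the true law does not help at this order. Theorem~\ref{thm:critical} identifies the critical exponent at the threshold.

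\paragraph{Methods.}
We approximate the Bayes rule by an average of posterior samples. This turns the worst-case problem into a weakly coupled system of replicas. Coupled replicas go back to \citet{FP}, and averages of many replicas are central in \citet{Subag}. We analyze the system by the cavity method \citep{Talagrand}, using the pinning device of \citet{Montanari} and \citet{CKPZ}. Two further arguments give stability all the way to the threshold. A unitary representation of the M\"obius group yields a spectral gap for the linearized tree recursion. The modes that this gap does not cover are controlled by statistics of paths in the graph.

Section~\ref{sec:background} describes the model and defines the constants. Section~\ref{sec:main} states the robustness theorems, and Section~\ref{sec:response} the response theorem behind them. Section~\ref{sec:discussion} discusses their limits. The proofs are in the appendix.

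\section{Background and setup}\label{sec:background}

\subsection{The block model and the decision problem}

Fix $c>0$ and $\theta\in(-1,1)$, and put $\lambda=c\theta$ and $\tau=c\theta^2$. \emph{We assume throughout that $\tau>1$.} Under $P_n$, the labels $\sigma_1,\dots,\sigma_n$ are independent uniform signs. Given the labels, each pair $ij$ is an edge of $G$ independently with probability $(c+\lambda\sigma_i\sigma_j)/n$. Let $\Pi_n$ be the posterior law of $\sigma$ given $G$.

For vectors and matrices indexed by vertices we use the normalized quantities
\[
(v,v')=\frac1n\sum_iv_iv_i',\qquad |v|^2=(v,v),\qquad \|a\|^2=\frac1{n^2}\sum_{i,j}a_{ij}^2 .
\]
An action is a real $n\times n$ matrix $a$, and the loss is $L(a,\sigma)=\|a-\sigma\sigma^\top\|^2$. Up to scaling, this is the Brier score for deciding whether two vertices share a community. The Bayes action is $\Gamma=\E[\sigma\sigma^\top\mid G]$, and the uninformed action $a=0$ has loss $1$.

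\subsection{Two Kullback--Leibler neighborhoods}

\paragraph{The posterior ball.}
With $Q$ ranging over laws of $\sigma$, define the random variables
\[
\rho_{\mathrm{rob},n}(C)=\sup_{\KL(Q\|\Pi_n)\le C}\E_QL(\Gamma,\sigma),\qquad
\rho^\star_n(C)=\inf_a\sup_{\KL(Q\|\Pi_n)\le C}\E_QL(a,\sigma).
\]

\paragraph{The joint ball.}
With $Q$ ranging over laws of $(G,\sigma)$, define
\[
\mathcal R_{\mathrm{rob},n}(C)=\sup_{\KL(Q\|P_n)\le C}\E_QL(\Gamma(G),\sigma),\qquad
\mathcal R^\star_n(C)=\inf_{a(\cdot)}\sup_{\KL(Q\|P_n)\le C}\E_QL(a(G),\sigma).
\]
The rule $\Gamma$ is always computed from the working model $P_n$.

\subsection{The tree recursion and its linearization}

Write $m\oplus m'=(m+m')/(1+mm')$ and $\mu(f)=\int f\,d\mu$. For $m_1,\dots,m_d\in[-1,1]$ let
\[
Z=\frac12\prod_j(1+\theta m_j)+\frac12\prod_j(1-\theta m_j),\qquad \hat m=\theta m_1\oplus\dots\oplus\theta m_d .
\]
For a probability measure $\mu$ on $[-1,1]$, define $\mathcal B\mu(f)=\E[Zf(\hat m)]$, where $d$ is Poisson with mean $c$ and the $m_j$ are independent with law $\mu$. On the Poisson tree with broadcast labels, $\mathcal B$ maps the law of a child's posterior mean to that of its parent.

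We use the following result of \citet[Theorem 1]{YP}, combined with the classical reconstruction threshold \citep{EKPS}. \emph{For $\tau>1$, the map $\mathcal B$ has exactly one symmetric fixed point $\pi\ne\delta_0$, and $\mathcal B^r\mu\to\pi$ weakly for every symmetric $\mu\ne\delta_0$.} Put $q=\pi(m^2)>0$.

For integers $p,p'\ge0$ define
\begin{equation}\label{eq:T}
T_{p,p'}f(m)=c\int(1+\theta mm')\,\alpha^p\beta^{p'}f(\theta m\oplus m')\,\pi(dm'),\quad
\alpha=\frac{\theta(1-m'^2)}{(1+\theta mm')^2},\quad \beta=\frac{\theta m'}{1+\theta mm'} .
\end{equation}
We write $T_p=T_{p,0}$ and $\id(m)=m$. Set
\[
\psi=\sum_{r\ge0}T_2^r1,\qquad \mathcal G(f)=\frac1\tau\sum_{r\ge0}T_2^rf(0).
\]
Let $g$ be the even function with $g''=2\psi$ and $\pi(g)=0$. Let $\phi$ be a smooth odd solution of $\phi-T_1\phi=\id$. The two sensitivity constants are
\begin{equation}\label{eq:V}
V_0=\frac4\tau\bigl(\psi(0)-\phi'(0)\bigr),\qquad V_1=\mathcal G\bigl(T_{0,2}g+2T_{1,1}g'\bigr).
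\end{equation}

\begin{proposition}[The constants are well defined]\label{prop:constants}
For every $\tau>1$:
\begin{enumerate}
\item[(i)] $T_2^r1\to0$ geometrically in $C^j[-1,1]$ for each $j$.
\item[(ii)] A smooth odd solution $\phi$ exists, and $\phi'(0)$ is the same for all such solutions.
\item[(iii)] $0<V_0\le V_1<\infty$.
\end{enumerate}
\end{proposition}

\section{Decision--theoretic robustness of community recovery}\label{sec:main}

\subsection{Sharp inflation of the minimax risk}

\begin{theorem}[First-order robust risk]\label{thm:main}
Let $\tau>1$, $C_n\to\infty$ and $C_n/n\to0$.
\begin{enumerate}
\item \textbf{Posterior ball.} Under $P_n$, both $\rho_{\mathrm{rob},n}(C_n)$ and $\rho_n^\star(C_n)$ equal
\[
1-q^2+\bigl(2q\sqrt{2V_0}+o_P(1)\bigr)\sqrt{C_n/n}.
\]
\item \textbf{Joint ball.} Both $\mathcal R_{\mathrm{rob},n}(C_n)$ and $\mathcal R_n^\star(C_n)$ equal
\[
1-q^2+\bigl(2q\sqrt{2V_1}+o(1)\bigr)\sqrt{C_n/n}.
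\]
\end{enumerate}
The Bayes risk under $P_n$ is $1-q^2+o(\sqrt{C_n/n})$.
\end{theorem}

Since $C_n/n$ may vanish arbitrarily slowly, the same expansions hold for $C=\kappa n$ when first $n\to\infty$ and then $\kappa\downarrow0$.

\begin{theorem}[Regret against an oracle]\label{thm:regret}
Under the same assumptions,
\[
\sup_{\KL(Q\|P_n)\le C_n}\Bigl\{\E_QL(\Gamma(G),\sigma)-\inf_{a(\cdot)}\E_QL(a(G),\sigma)\Bigr\}=o\bigl(\sqrt{C_n/n}\bigr).
\]
\end{theorem}

\paragraph{Interpretation.}
Misspecification can hurt because the true problem is harder, or because the analyst uses the wrong rule. The first effect has worst-case size exactly of order $\sqrt{C/n}$. The second is of smaller order for every law in the ball. Robustifying the Bayes rule therefore brings no first-order gain, although the reported risk must be corrected.

\subsection{Critical behavior at the Kesten--Stigum threshold}

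\begin{theorem}[Critical exponent]\label{thm:critical}
Fix $0<|\theta|<1$ and let $\Delta=c\theta^2-1\downarrow0$. Then
\[
q=\Delta+O(\Delta^2),\qquad V_0=\frac2\Delta+O(1),\qquad V_1=\frac4\Delta+O(1).
\]
\end{theorem}

\paragraph{Interpretation.}
The Bayes rule gains $q^2$ over the uninformed action. With $n\to\infty$ first, the fraction of this gain lost in the worst case is asymptotic to
\[
4\sqrt{\frac{C_n}{n\Delta^3}}\quad\text{(posterior ball)},\qquad 4\sqrt{\frac{2C_n}{n\Delta^3}}\quad\text{(joint ball)}.
\]
These constants do not depend on $\theta$, and hence not on the degree at which the threshold is approached.

\section{Linear response of posterior replicas}\label{sec:response}

The posterior is invariant under $\sigma\mapsto-\sigma$, so we first orient it. Given $G$, choose $e$ uniformly among the vectors with $|e|=1$ in the top eigenspace of $\Gamma$. Let $\la\cdot\ra$ denote expectation under
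\[
\Pi^e(\sigma)=\Pi_n(\sigma)\bigl(1+\sgn(e,\sigma)\bigr),\qquad \sgn0=0,
\]
and under its products. Put $m=\la\sigma\ra$. Drawing $(G,e)$ and then $\sigma\sim\Pi^e$ reproduces the law $P_n$ of $(G,\sigma)$.

Fix $k$ and symmetric real coefficients $w_{ll'}$. For replicas $\sigma^1,\dots,\sigma^k$ write $\bar\sigma^l=\sigma^l-m$ and
\[
w(\vec\sigma_i)=\sum_{l<l'}w_{ll'}\sigma_i^l\sigma_i^{l'},\qquad W=\sum_iw(\vec\sigma_i),\qquad \omega=\sum_{l<l'}w_{ll'},\qquad \omega_l=\sum_{l'\ne l}w_{ll'} .
\]
Let $\la\cdot\ra_t=\la\,\cdot\,e^{tW}\ra/\la e^{tW}\ra$. For $s\in\{0,1\}$, let $\PP_{s,t}$ be the law under which $(G,e)$ is reweighted in proportion to $\la e^{tW}\ra^s$ and the replicas are then drawn from $\la\cdot\ra_t$. The case $s=0$ serves the posterior ball and $s=1$ the joint ball. We write $\PP_0$ for the untilted law, and $\chi=\mathcal G(T_21)>0$.

\begin{theorem}[Linear response]\label{thm:response}
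Let $\tau>1$ and $t=t_n>0$, with $t\to0$ and $nt^2\to\infty$. Under $\PP_{s,t}$, for $l\ne l'$:
\begin{enumerate}
\item[(a)] $\E|\la\bar\sigma^l\ra_t|^2=O(t^2)$ and $\E\|\la\bar\sigma^l\bar\sigma^{l\top}\ra_t\|^2=o(t^2)$;
\item[(b)] $\la(m,\bar\sigma^l)\ra_t=t\omega_lV_0/4+o(t)$ and $\la(\bar\sigma^l,\bar\sigma^{l'})\ra_t=tw_{ll'}\chi+o(t)$ in $L^2$;
\item[(c)] $\E|m|^2=q+st\omega(V_1-V_0)+o(t)$ and $\E(|m|^2-q)^2=o(t)$.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:discussion}

The square-root law for KL robustness is elementary for a fixed distribution and a vanishing radius. For the labels of the sparse two-block model, we have shown that it holds for all diverging sublinear radii, with constants determined by the tree recursion. This remains true when the perturbation acts on the graph as well as on the labels.

The results have several limits. They concern two symmetric communities with known parameters. They are first-order statements, and do not give the risk at a fixed positive value of $C/n$ or when $\Delta$ vanishes with $n$. The proof uses the polynomial form of squared loss and does not cover the misclassification rate. Finally, we do not know whether a polynomial-time rule attains the constant $V_1$.

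\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section*{Supplementary proofs}

Throughout, $K$ is a positive constant that does not depend on $n$ and may change between lines, and $\avg$ is an average over vertices. An event holds \emph{with exponential probability} (w.e.p.) if it fails with probability at most $e^{-n/K}$ for large $n$. A sequence $X_n$ tends to zero \emph{exponentially} if $|X_n|\le\varepsilon$ w.e.p.\ for each $\varepsilon>0$. For bounded $X_n$ this property passes to conditional expectations, by Markov's inequality. We often use the entropy inequality
\begin{equation}\label{eq:DV}
\E_QX\le\KL(Q\|P)+\log\E_Pe^X .
\end{equation}

Let $T^\mu_{p,p'}$ be the operator \eqref{eq:T} with a finite measure $\mu$ in place of $\pi$. Since $\partial_m(\theta m\oplus m')=\alpha$, $\partial_m\alpha=-2\alpha\beta$ and $\partial_m\beta=-\beta^2$,
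\begin{equation}\label{eq:diff}
(T^\mu_{p,p'}f)'=T^\mu_{p+1,p'}f'+(1-2p-p')T^\mu_{p,p'+1}f,\qquad (T_0^\mu f)''=T_2^\mu f'' .
\end{equation}
Adding an input $m$ to the recursion multiplies $Z$ by $1+\theta m\hat m$ and replaces $\hat m$ by $\theta m\oplus\hat m$. Write $\partial_j=\partial/\partial m_j$. The Mecke formula for Poisson inputs with law $\mu$ then gives
\begin{equation}\label{eq:mecke}
\E\Bigl[Zf(\hat m)\sum_j(\partial_j\hat m)^p(\partial_j\log Z)^{p'}h(m_j)\Bigr]=\mu\bigl(h\,T^{\mathcal B\mu}_{p,p'}f\bigr).
\end{equation}

\subsection*{Proof of Proposition~\ref{prop:constants}(i)}

For $p=1,2$, let $\mathcal H_p$ be the Hilbert space of analytic functions on the unit disc with reproducing kernel $(1-z\bar z')^{1-2p}$. Monomials are orthogonal in $\mathcal H_p$. For $|m|<1$ put
\[
\mathsf U_mf(z)=\frac{(1-m^2)^p}{(1+mz)^{2p-1}}f(m\oplus z).
\]
The identity
\[
1-(m\oplus z)\overline{(m\oplus z')}=\frac{(1-m^2)(1-z\bar z')}{(1+mz)(1+m\bar z')}
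\]
gives the classical fact that $\mathsf U_m/\sqrt{1-m^2}$ is unitary. Moreover $\mathsf U_m^*=\mathsf U_{-m}$ and $\mathsf U_m\mathsf U_{m'}=(1+mm')\mathsf U_{m\oplus m'}$. Hence $\prod_j\mathsf U_{\theta m_j}=Z\mathsf U_{\hat m}$, and the fixed point equation becomes
\[
\mathsf V:=\int\mathsf U_m\,\pi(dm)=e^{-\Psi},\qquad \Psi=c\int(I-\mathsf U_{\theta m})\,\pi(dm).
\]
The operator $\Psi$ is self-adjoint. With $y_0=\tau q/2$, we have $\Psi\succeq c\,\pi(1-\sqrt{1-\theta^2m^2})\,I\succeq y_0I$.

Let $\mathsf Kf(z)=c|\theta|^pf(|\theta|z)$. This operator is positive and compact, and $\mathsf K^{1/2}$ maps $\mathcal H_p$ boundedly into every $C^j[-1,1]$. We have $T_p=\mathsf K\mathsf V$ on the even functions of $\mathcal H_2$ and on the odd functions of $\mathcal H_1$. For the rest of this proof we work in the former space.

Let $\pi_\xi$ be the output of the recursion with a Poisson$(\xi c)$ number of inputs from $\pi$, and let $\bar\pi=\int_0^1\pi_\xi\,d\xi$. Then $T_2^{\bar\pi}=\mathsf K\bar{\mathsf V}$, where $\bar{\mathsf V}=\int_0^1e^{-\xi\Psi}d\xi$. Define $\Lambda(f'')=\pi(f)-f(0)$. This is a positive measure with density $z\mapsto\pi((m-|z|)_+)$, which is positive near $0$. Differentiating in the Poisson mean and using \eqref{eq:diff} gives
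\begin{equation}\label{eq:inv}
\frac d{d\xi}\pi_\xi(f)=\Lambda(T_2^{\pi_\xi}f''),\qquad\text{and so}\qquad \Lambda(T_2^{\bar\pi}h)=\Lambda(h)\quad\text{for all continuous }h.
\end{equation}

The norm $\varrho$ of $\mathsf K^{1/2}\bar{\mathsf V}\mathsf K^{1/2}$ is an eigenvalue of $T_2^{\bar\pi}$, with an eigenfunction $f$ analytic near $[-1,1]$. Thus $\varrho|f|\le T_2^{\bar\pi}|f|$. Since $\Lambda(|f|)>0$, \eqref{eq:inv} gives $\varrho\le1$.

For $y\ge y_0$ we have $e^{-y}\le\gamma\int_0^1e^{-\xi y}d\xi$, where $\gamma=y_0/(e^{y_0}-1)<1$. Hence $0\preceq\mathsf V\preceq\gamma\bar{\mathsf V}$ and $\|\mathsf K^{1/2}\mathsf V\mathsf K^{1/2}\|\le\gamma$. The claim follows from
\[
T_2^r=\mathsf K^{1/2}(\mathsf K^{1/2}\mathsf V\mathsf K^{1/2})^{r-1}\mathsf K^{1/2}\mathsf V.\tag*{$\square$}
\]

\paragraph{Iterated updates.}
Fix $m_1',\dots,m_r'$. Let $\mathcal M(m)$ be the result of the $r$ updates $m\mapsto\theta m\oplus m'_j$, and let $\mathcal Z(m)$ be the product of the successive weights $1+\theta mm'_j$. Then
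\[
T_p^rf=c^r\int\mathcal Z\,(\mathcal M')^pf(\mathcal M)\,d\pi^{\otimes r}.
\]
The updates are given by nonnegative $2\times2$ matrices acting on $(\frac{1+m}2,\frac{1-m}2)$, and the first factor replaces $m$ by $\theta m$. Therefore
\begin{equation}\label{eq:distortion}
\mathcal Z(m)\propto1+\theta mb_2,\qquad \mathcal M(m)=\frac{b_0+\theta mb_1}{1+\theta mb_2},\qquad |b_0|,|b_1|,|b_2|\le1 .
\end{equation}
So $\mathcal M'$ and $\mathcal Z'/\mathcal Z$ are bounded uniformly in $r$. For $p\ge2$ this gives $|T_p^rf|\le K\|f\|_\infty T_2^r1$, and $I-T_p$ is invertible on $C[-1,1]$.

\subsection*{Exponential concentration of the oriented posterior}

The next two lemmas also hold, with the same proofs, when a fixed number of vertices is added and the edge probabilities are unchanged. Vertices may carry i.i.d.\ marks from a finite set. The ball of radius $r$ around a vertex consists of the edges with an endpoint at distance less than $r$.

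\begin{supplemma}[Local statistics]\label{lem:local}
Suppose that $|S(G,\sigma)|\le Kn$, that $S$ changes by at most $K$ when one edge changes, and that it changes by at most $K(1+\deg i)$ when the label or mark of $i$ changes. Then $\E_{P_n}\exp\{(S-\E S)^2/(K'n)\}\le2$ for some constant $K'$. Moreover, the vertex average of any bounded function of the labelled, marked ball of fixed radius converges exponentially to its mean on the broadcast tree.
\end{supplemma}

\begin{proof}
Given labels and marks, the edge exposure martingale has bounded increments and total conditional variance $O(n)$. The martingale Bernstein inequality and $|S|\le Kn$ give sub-Gaussian tails at scale $\sqrt n$. Changing one label or mark, and resampling the edges at that vertex, changes the conditional mean by $O(1)$. Azuma's inequality completes the first claim.

The number of vertices whose ball is a given finite labelled, marked tree satisfies the hypotheses. Its mean is given by local convergence to the broadcast tree \citep{MNS15}. Finitely many trees carry all but $\varepsilon$ of the limiting mass, which proves the second claim.
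\end{proof}

Write $M=\avg_i\sigma_i$, and let $\pi_n$ be the empirical law of $m_1,\dots,m_n$.

\begin{supplemma}[Rigidity]\label{lem:rigid}
Let $\sigma\sim\Pi^e$. Let $v$ be a random vector with $|v|\le1$ that is conditionally independent of $\sigma$ given $(G,e)$. Then $(v,\sigma-m)\to0$ exponentially, uniformly over such $v$. Also $\pi_n\to\pi$ and $(e,\sigma)\to\sqrt q$ exponentially, and the top eigenvalue of $\Gamma$ is simple w.e.p.
\end{supplemma}

\begin{proof}
We first work under $P_n$. Call $v$ \emph{admissible} if $|v|\le1$ and $v$ is conditionally independent of $\sigma$ given $G$. We may assume that $G$ has $O(n)$ edges.

\medskip\noindent\textbf{Step 1: A local oracle.}
Fix $r$. If the ball of radius $r$ around $i$ is a tree, let $y_i$ be the tree posterior mean of $\sigma_i$ given the labels at distance $r$. Otherwise let $y_i=0$. By Lemma~\ref{lem:local} and the convergence of $\mathcal B^r$, the empirical law of $y$ is w.e.p.\ as close to $\pi$ as we wish when $r$ is large. We claim that
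\begin{equation}\label{eq:oracle}
(v,\sigma-y)\to0\quad\text{exponentially, uniformly over admissible }v .
\end{equation}

Coordinates with $|v_i|>1/\varepsilon$ contribute at most $2\varepsilon$. Choose $d_0$ such that, w.e.p., all but $\varepsilon^2n$ vertices have a tree as their ball and have at most $d_0$ vertices within distance $2r$. The exceptions contribute at most $2\varepsilon$. For $\eta\le1/d_0$, greedy coloring splits the remaining vertices into at most $3/\eta$ classes of size at most $\eta n$, with distances greater than $2r$ inside each class.

Fix a class, and condition on all labels at distance at least $r$ from it. The posterior satisfies
\[
\Pi_n(\sigma)\propto\prod_{ij\in G}(1+\theta\sigma_i\sigma_j)\,\exp\{-\lambda nM^2/2+O(1)\}.
\]
Without the exponential factor, the labels in the class are independent with means $y_i$. We have $|M|\le\eta$ w.e.p. In that case $|M|\le(2d_0+1)\eta$ for every choice of the free labels, so the factor changes conditional probabilities by at most $Ke^{Kd_0^2\eta^2n}$. By Hoeffding's inequality, the sum of $v_i(\sigma_i-y_i)$ over the class exceeds $\varepsilon\eta n$ in absolute value with probability at most
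\[
K\exp\{Kd_0^2\eta^2n-\varepsilon^4\eta n/2\}.
\]
Taking $\eta$ small and summing over classes proves \eqref{eq:oracle}.

\medskip\noindent\textbf{Step 2: An estimator that matches the oracle.}
Delete each edge with probability $\eta$ and mark each vertex with probability $\eta'$. For each guess of the marked labels, let $\xi$ be the vector of tree posterior means given that guess, computed in balls of radius $r'$ of the thinned graph. Local estimators of this kind were studied by \citet{KMS}.

On the tree, as $r'\to\infty$, the posterior mean given the true marked labels converges to a fixed point of the recursion with revealed labels. Its second moment $q'$ is positive. Estimating the root linearly from the sum of its children's posterior means gives $q'\ge\tau'q'/(1+\tau'q')$, where $\tau'=(1-\eta)\tau$. Thus $q'\ge1-1/\tau'$. Every limit law as $\eta,\eta'\to0$ is therefore a nontrivial symmetric fixed point of $\mathcal B$, and equals $\pi$. By Lemma~\ref{lem:local}, for small $\eta,\eta'$ and large $r'$, the correct guess satisfies $2(\xi,\sigma)-|\xi|^2\ge q-\varepsilon$ w.e.p.

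Given $\sigma$ and the thinned graph, the other pairs are deleted edges independently, with probabilities $\eta(c+\lambda\sigma_i\sigma_j)/n+O(n^{-2})$. Put $\xi^\circ=\xi-\avg\xi$. The statistic
\[
\frac2{\lambda\eta n}\sum_{ij\text{ deleted}}\xi_i^\circ\xi_j^\circ
\]
has conditional mean $(\xi,\sigma)^2+O(|M|+1/n)$. By Bernstein's inequality it is within $\varepsilon^2$ of this mean, except with probability $e^{-n/K}$, where $K$ does not depend on $\eta'$ or $r'$. There are at most $2^{2\eta'n}$ guesses w.e.p., so for small $\eta'$ this holds for all guesses at once.

Maximizing the resulting estimate of $2|(\xi,\sigma)|-|\xi|^2$ selects an admissible $\xi$ with $2|(\xi,\sigma)|-|\xi|^2\ge q-K\varepsilon$ w.e.p. For large $r$, \eqref{eq:oracle} and $|y|^2\le q+\varepsilon$ give $\min_\pm|y\mp\xi|^2\le K\varepsilon$.

\medskip\noindent\textbf{Step 3: Orientation.}
After renaming $\varepsilon$, there is a random sign $\varsigma$ such that $|y-\varsigma\xi|\le\varepsilon$ and $|(v,\sigma-\varsigma\xi)|\le2\varepsilon$ w.e.p., for each admissible $v$. Take for $v$ an extreme eigenvector of $(\Gamma-\xi\xi^\top)/n$, and average $(v,\sigma)^2$ over the posterior. This shows that the matrix has operator norm at most $K\varepsilon$ w.e.p.

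As $|\xi|^2=q+O(\varepsilon)$, the top eigenvalue of $\Gamma$ is simple, and $\sqrt q\,e$ is within $K\varepsilon$ of $\xi$ or of $-\xi$. Passing to $\Pi^e$ at most doubles exceptional probabilities and fixes the sign. So $|(v,\sigma-\sqrt q\,e)|\le K\varepsilon$ w.e.p.\ under $\Pi^e$. Choosing $v$ proportional to $m-\sqrt q\,e$ and averaging gives $|m-\sqrt q\,e|\le K\varepsilon$. Hence $m$ is within $K\varepsilon$ of $y$ or of $-y$, and all the claims follow.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:response} and Proposition~\ref{prop:constants}(ii)}

By adding a replica, we may assume that $w$ does not involve $\sigma^k$. This replica then has law $\Pi^e$ under $\la\cdot\ra_t$. Write $\PP=\PP_{s,t}$. Its density with respect to $\PP_0$ is $e^{O(tn)}=e^{o(n)}$, so events that hold w.e.p.\ under $\PP_0$ also do so under $\PP$. Put
\[
\mathfrak h=\frac1n\KL(\PP\|\PP_0)=O(t),\qquad b=t^2+\mathfrak h .
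\]
For $S$ as in Lemma~\ref{lem:local}, inequality \eqref{eq:DV} gives
\begin{equation}\label{eq:apriori}
\E\bigl(S(G,\sigma^l)-\E_{P_n}S\bigr)^2\le Kn^2b .
\end{equation}
In particular $M_l=\avg_i\sigma_i^l$ and $\bar m=\avg_im_i=\la M_k\ra_t$ have second moments $O(b)$.

\paragraph{Step 1: Pinning.}
Let $Y_i$ be the vector with coordinates $Y_i^B=\prod_{l\in B}\bar\sigma_i^l$, for $\emptyset\ne B\subseteq[k]$. Reveal all replicas at $D$ independent uniform vertices. Let $\mathcal F$ be generated by $(G,e)$ and this information, and let $\la\cdot\ra_*=\E[\cdot\mid\mathcal F]$. Define
\[
x_i=\la Y_i\ra_*,\qquad \bar x_i=\la Y_i\ra_t,\qquad |x|^2=\avg_i|x_i|^2,\qquad a_D=\E|x|^2,\qquad \ell_B(f)=\avg_if(m_i)x_i^B .
\]
We write $\ell_l$ for $\ell_{\{l\}}$. Orthogonality of martingale increments and Cauchy--Schwarz give
\[
\E\avg_{i,j}|\Cov_*(Y_i,Y_j)|^2\le K(a_{D+1}-a_D).
\]
Let $\eta=(nt^2)^{-1/2}$. Fix the least $D$ with $a_{D+1}-a_D\le\eta(a_D+b)$, and put
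\[
\delta^2=a_D+b .
\]
By minimality $\delta^2\ge(1+\eta)^Dt^2$. Hence $D=O(\eta^{-1}\log(1/t))=o(n)$ and $(D+1)/n\le\eta\delta^2$. Events of probability $O((D+1)/n)$ thus contribute $o(\delta^2)$ to bounded expectations, and we discard them freely.

Next, $|x|\to0$ exponentially. Indeed, given $(G,e)$ and the pinned vertices, the vector $x^B$ takes at most $2^{kD}=e^{o(n)}$ values. For each value apply Lemma~\ref{lem:rigid} under $\PP_0$ to one replica in $B$, absorbing the others into $v$. A union bound shows that $(x^B,Y^B)\to0$ exponentially, and its conditional mean is $|x^B|^2$.

The same holds for $|\bar x|$ and $M_l$. So $\delta\to0$, and $|x|$, $|\bar x|$ and $M_l$ have third and fourth absolute moments $o(\delta^2)$. It follows that, uniformly in $p\ge2$,
\begin{equation}\label{eq:tensor}
\E\avg_{j_1,\dots,j_p}\bigl|\la Y_{j_1}\otimes\dots\otimes Y_{j_p}\ra_*\bigr|^2\le K^p\,o(\delta^2).
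\end{equation}
For $p=2$ this uses the choice of $D$ and $\E|x|^4=o(\delta^2)$. For general $p$ the average equals $\la(\avg_iY_i\cdot\tilde Y_i)^p\ra_*$, where $\tilde Y$ is a conditionally independent copy, and so it is at most $K^p$ times its value for $p=2$. By Jensen's inequality, \eqref{eq:tensor} also holds for $\la\cdot\ra_t$. Through replica $k$ it then controls the centered correlations of $\Pi^e$ as well.

\paragraph{Step 2: Adding vertices.}
Add a fixed number $r$ of vertices, keeping the edge probabilities unchanged. Primes refer to the enlarged system, and $u$ ranges over the new vertices.

We may keep the old pins, since a pin would fall on a new vertex with probability $O(D/n)$. We may also keep the old orientation. To see this, apply Lemma~\ref{lem:rigid} to the enlarged system with $v=e$. Since $|(e,\sigma)|\to\sqrt q$, the signs of $(e,\sigma)$ and $(e',\sigma)$ agree w.e.p.\ once $e'$ is aligned with $e$, and the aligned $e'$ still has a uniform sign. The two oriented systems are therefore exponentially close in total variation. This survives the tilt, and also conditioning on an event of polynomially small probability. So exchangeability of all $n+r$ vertices may be used up to negligible errors.

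Let $\mathbb A$ be the law under which each new pair is an edge with probability $c/n$, independently of everything else. We also allow $\mathbb A$ to be conditioned on the path event of Step 5. Let $d$ be the number of new edges. Let $J$ consist of their old endpoints and one further uniform vertex, the \emph{spectator}. Up to an event of probability $O(1/n)$, also after weighting by $K^d$, the elements of $J$ are distinct and can be treated as independent and uniform, and $d$ is Poisson$(c)$ when $r=1$. Expectations are now under $\PP\otimes\mathbb A$. Write $X=o_2$ if $\E[K^d|X|^2]=o(\delta^2)$ for every $K$.

Given the labels, the new edges have likelihood ratio
\[
\Xi=\Xi_0\Bigl(1-\lambda M\sum_u\sigma_u+O\bigl(M^2+(d+1)/n\bigr)\Bigr),\qquad \Xi_0=\prod_{ij\text{ new}}(1+\theta\sigma_i\sigma_j),
\]
relative to $\mathbb A$. Let brackets include a uniform average over the new labels. For $\bullet\in\{*,t\}$ put
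\[
\tilde\Xi=e^{t\sum_uw(\vec\sigma_u)}\prod_l\Xi(\sigma^l),\qquad \zeta_\bullet=\frac{\la\tilde\Xi\ra_\bullet}{\la\Xi\ra^k},\qquad \mathsf w=\la\Xi\ra\,\zeta_*\,\zeta_t^{s-1}.
\]
By Bayes' rule, $\la\cdot\ra'_\bullet=\la\,\cdot\,\tilde\Xi\ra_\bullet/\la\tilde\Xi\ra_\bullet$. In the enlarged system, $\mathcal F$ and the new edges have joint density proportional to $\mathsf w$. All of these weights lie between $K^{-d-1}$ and $K^{d+1}$.

Expand a function of the replicas on $J$ in the tensors $\bigotimes_{j\in J'}Y_j$, $J'\subseteq J$. The functions we use have coefficients at most $K^{d+1}$. By \eqref{eq:tensor}, the terms with $|J'|\ge2$ have mean $o_2$ under $\la\cdot\ra_\bullet$. After multiplication by $M_l=\bar m+\avg_iY_i^{\{l\}}$, the same is true for all $J'\ne\emptyset$. Also $\la M_l^2\ra_\bullet=o_2$. Finally, a product of two of $t,\bar m,\ell_l(1),x_j,\bar x_j$ is $o_2$, unless both factors carry the same vertex $j$.

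Let $Z$ and $[\cdot]$ be the partition function and Gibbs mean for the weight $\Xi_0$ when the old labels are independent with means $m_j$. Let $[\cdot\,;\cdot]$ be the corresponding covariance, and let $\beta_j=\partial_j\log Z$. For a bounded function $\Phi$ of one replica on $J$ and the new vertices, the expansion gives
\begin{equation}\label{eq:ref}
\la\Xi\ra=Z\Bigl(1-\lambda\bar m\sum_u[\sigma_u]\Bigr)+o_2,\qquad \la\Phi\ra'=[\Phi]-\lambda\bar m\sum_u[\Phi;\sigma_u]+o_2 .
\end{equation}
For $\Phi_B=\prod_{l\in B}(\Phi(\sigma^l)-\la\Phi\ra')$ it gives
\begin{align}
\zeta_*\la\Phi_B\ra_*'&=\sum_{j\in J}\sum_{A\supseteq B}(\partial_j[\Phi])^{|B|}\beta_j^{|A\setminus B|}x_j^A+t\sum_u[\Phi_Bw(\vec\sigma_u)]-\lambda\mathbf 1_{|B|=1}\ell_B(1)\sum_u[\Phi;\sigma_u]+o_2,\label{eq:cav}\\
\zeta_*&=1+\sum_{j\in J}\sum_{A\ne\emptyset}\beta_j^{|A|}x_j^A+t\omega\sum_u[\sigma_u]^2-\lambda\sum_l\ell_l(1)\sum_u[\sigma_u]+o_2 .\label{eq:zeta}
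\end{align}
Here the coefficient of $x_j^A$ is obtained by differentiating in $m_j$ in each replica of $A$. Such a replica contributes $\partial_j[\Phi]$ if it lies in $B$, and $\beta_j$ otherwise. A replica in $B\setminus A$ contributes zero to leading order. The same formulas hold for $\la\cdot\ra_t$, with $\bar x$ in place of $x$.

Taking $\Phi=\sigma_i$ for the spectator $i$ yields
\begin{equation}\label{eq:spect}
(m_i',\bar x_i',x_i')=(m_i,\bar x_i,x_i)+o_2,\qquad \ell_B'(f)=\ell_B(f)+o_2\quad\text{for Lipschitz }f .
\end{equation}

\paragraph{Step 3: A linear system.}
Let $\mathsf s_{\{l\}}=\omega_lm(1-m^2)$, $\mathsf s_{\{l,l'\}}=w_{ll'}(1-m^2)^2$, and $\mathsf s_B=0$ for $|B|\ge3$. We claim that for continuous $f$, in $L^2$,
\begin{equation}\label{eq:linear}
\ell_B(f)=\sum_{A\supseteq B}\ell_A\bigl(T_{|B|,|A\setminus B|}f\bigr)+t\,\pi(\mathsf s_Bf)-\lambda\mathbf 1_{|B|=1}\ell_B(1)\,\pi\bigl((1-m^2)f\bigr)+o(\delta).
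\end{equation}
Since $|\ell_B(f)|\le\|f\|_\infty|x|$, we may take $f$ smooth. Let $X$ be the right side without its error term, and let $U=\ell_B(f)-X$.

Take $r=1$ and $\Phi=\sigma_u$, so that $[\Phi]=\hat m$. The terms quadratic in a single $(x_j,\bar x_j)$ have conditional mean $O(|x|^2+|\bar x|^2)$ given $\mathcal F$, which is $o(\delta)$ in $L^2$. So \eqref{eq:ref}--\eqref{eq:zeta}, \eqref{eq:mecke} and $\pi_n\to\pi$ give
\[
\E\bigl[\mathsf w\,(f(m_u')x_u'^B-\ell_B(f))\mid\mathcal F\bigr]=-U+o(\delta)\quad\text{in }L^2 .
\]
Exchangeability gives $\E[\mathsf w\,U'(f(m_u')x_u'^B-\ell_B'(f))]=o(\delta^2)$. Both factors after $\mathsf w$ are $O(\delta)$ in the weighted $L^2$ norms. By \eqref{eq:spect} we may therefore replace $U'$ and $\ell'_B$ by $U$ and $\ell_B$. Hence $\E U^2=o(\delta^2)$, as claimed.

\paragraph{Step 4: Modes involving several replicas.}
Steps 4--6 prove that $a_D=O(b)$. Suppose otherwise. Then $b=o(\delta^2)$ along a subsequence, so $t$, $\bar m$ and $\ell_l(1)$ are $o_2$. Since $I-T_p$ is invertible for $p\ge2$, downward induction on $|B|$ in \eqref{eq:linear} gives, for $|B|\ge2$,
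\begin{equation}\label{eq:small}
\ell_B(f)=o(\delta)\quad\text{in }L^2\text{ for every continuous }f .
\end{equation}

\paragraph{Step 5: Modes involving one replica.}
Fix $r\ge2$. Consider ordered paths $(i,u_1,\dots,u_r,j)$ of distinct vertices whose interior vertices have degree two. Let $S$ be the sum over these paths of $\Phi$, where $\Phi=\sigma_i\sigma_j$ or $\Phi=\sigma_i+\sigma_j$. A vertex is interior to at most $2r$ paths, so Lemma~\ref{lem:local} applies to $S$.

Let $\mathcal P$ be the event that the new vertices, in order, form the interior of such a path. Put $\vartheta=\theta^{r+1}$. On $\mathcal P$ we have $Z=1+\vartheta m_im_j$, and $Z[\Phi]$ equals $\vartheta+m_im_j$ or $(1+\vartheta)(m_i+m_j)$. Hence $f(m_i)=2\int Z\,\partial_i[\Phi]\,\pi(dm_j)$ is a nonzero multiple of
\begin{equation}\label{eq:paths}
\int\frac{m'}{1+\vartheta m_im'}\,\pi(dm')\qquad\text{or}\qquad\int\frac{1-\vartheta m'^2}{1+\vartheta m_im'}\,\pi(dm'),
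\end{equation}
respectively. With $U=\ell_l(f)$, exchangeability in the enlarged system gives
\[
\E'\bigl[U'\bigl(\la S(\sigma^l)\ra_*'-\la S\ra'\bigr)\bigr]=\frac{(n+r)!}{n!}\,\PP'(\mathcal P)\;\E'\bigl[U'\la\Phi_{\{l\}}\ra_*'\mid\mathcal P\bigr].
\]
The new vertices change $S$ by $O(d+1)$. So \eqref{eq:apriori}, for replicas $l$ and $k$, bounds the left side by $Kn\delta\sqrt b=o(n\delta^2)$. The prefactor on the right is of order $n$. By \eqref{eq:cav}, \eqref{eq:spect} and \eqref{eq:small}, the conditional expectation is $\E U^2+o(\delta^2)$, up to a normalizing factor of order one. Thus $\ell_l(f)=o(\delta)$.

The functions \eqref{eq:paths}, for $r\ge2$, span a dense subspace of $C[-1,1]$. Indeed, suppose that a signed measure $\nu$ annihilates them. Their $\nu$-integrals are analytic in $\vartheta$ on the unit disc and vanish along $\theta^{r+1}\to0$, so they vanish identically. The first family gives $\nu(m^p)\pi(m^{p+1})=0$ for odd $p$. The second then gives $\nu(m^p)\pi(m^p)=0$ for even $p$. Hence $\nu=0$, and \eqref{eq:small} holds for all $B$.

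\paragraph{Step 6: Contraction of the second moment.}
A few vertices could have $x_i$ of order one, so we must keep the nonlinear dependence on a single input. Let $\mathcal X$ be the compact set of triples $(m,\bar x,x)$ in which $\bar x$ and $x$ are the means of $Y$, centered at $m$, under two laws on $\{\pm1\}^k$. With $\alpha,\beta$ as in \eqref{eq:T}, put
\[
(\mathsf Lx)^B=\sum_{A\supseteq B}\alpha^{|B|}\beta^{|A\setminus B|}x^A,\qquad \zeta(x)=1+\sum_{A\ne\emptyset}\beta^{|A|}x^A,
\]
\[
\mathsf TH(m,\bar x,x)=c\int(1+\theta mm')\,\zeta(x)\zeta(\bar x)^{s-1}\,H\Bigl(\theta m\oplus m',\frac{\mathsf L\bar x}{\zeta(\bar x)},\frac{\mathsf Lx}{\zeta(x)}\Bigr)\,\pi(dm').
\]
Here $\zeta(x)$ is a mean of $\prod_l\{(1+\theta\sigma^lm')/(1+\theta mm')\}$, so it lies in $[1/K,K]$. The operator $\mathsf T$ preserves the class of functions $H=x^\top\mathsf Ax$, where $\mathsf A$ is a Lipschitz matrix function on $\mathcal X$. For such $H$ we claim that
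\begin{equation}\label{eq:quad}
\E\avg_iH(m_i,\bar x_i,x_i)=\E\avg_i\mathsf TH(m_i,\bar x_i,x_i)+o(\delta^2).
\end{equation}

Take $r=1$. By exchangeability and \eqref{eq:spect}, the left side is $\E[\mathsf wH(m_u',\bar x_u',x_u')]+o(\delta^2)$. Insert $x_u'=\zeta_*^{-1}\sum_j\mathsf L_jx_j+o_2$ from \eqref{eq:cav} and expand the quadratic form. In the diagonal term for $j$, set $x_{j'}=\bar x_{j'}=0$ for $j'\ne j$ inside $\mathsf w$, $\zeta_*$ and $\mathsf A$. In the off-diagonal terms, do this for every vertex. Each change costs at most $K^{d+1}$ times a sum of products of three factors $|x_j|$ or $|\bar x_j|$ that involve at least two vertices. Such products have mean $o(\delta^2)$.

By the Mecke formula and $\pi_n\to\pi$, the diagonal terms now give the right side of \eqref{eq:quad}. The off-diagonal terms give $\E\avg_{i,j}x_i^\top\mathsf H(m_i,m_j)x_j+o(\delta^2)$ for a fixed continuous kernel $\mathsf H$. Approximate $\mathsf H$ uniformly by polynomials and apply \eqref{eq:small}. This shows that they are $o(\delta^2)$, and proves \eqref{eq:quad}.

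The update in $\mathsf T$ acts on laws on $\{\pm1\}^k$ through the $k$th tensor power of the $2\times2$ update, with normalization $\zeta$. So $\mathsf T^r$ has the same form as $\mathsf T$, with weight $c^r\mathcal Z$, $\alpha=\mathcal M'$ and $\beta=\mathcal Z'/\mathcal Z$. By \eqref{eq:distortion}, $\zeta\in[1/K,K]$ and $|\mathsf Lx|\le K|\mathcal M'||x|$, uniformly in $r$. For $H=|x|^2$ we obtain
\[
\mathsf T^rH\le K\,T_2^r1(m)\,|x|^2\le K\gamma^r|x|^2 .
\]
Iterating \eqref{eq:quad} a large fixed number of times gives $a_D\le a_D/2+o(\delta^2)$. This contradicts $a_D\sim\delta^2$. Hence $\delta^2=O(b)$.

\paragraph{Step 7: The empirical law of the posterior means.}
Put $\nu=\pi_n-\pi$ and $\|\nu\|_\circ=\sup\{|\nu(f)|:\|f\|_{C^2}\le1\}$. We first show that
\begin{equation}\label{eq:emp}
\E\|\nu\|_\circ^2=o(\delta).
\end{equation}
Take $r=1$, $\|f\|_{C^1}\le1$ and $U=(\pi_n-\mathcal B\pi_n)(f)$. By \eqref{eq:spect}, $U'=U+o_2$ and $\pi_n'(f)=\pi_n(f)+o_2$. Exchangeability then gives $\E[\mathsf wU(f(m_u')-\pi_n(f))]=o(\delta)$. On the other hand $\mathcal B\pi_n(1)=\cosh(\lambda\bar m)$, so \eqref{eq:ref} and \eqref{eq:zeta} give
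\[
\E[\mathsf w(f(m_u')-\pi_n(f))\mid\mathcal F]=-U+O(\delta)\quad\text{in }L^2 .
\]
Thus $\E U^2=o(\delta)$, uniformly in $f$. By periodic extension of test functions, every signed measure $\mu$ satisfies $\|\mu\|_\circ^2\le K\sum_{j\in\mathbb Z}(1+|j|)^{-4}|\mu(e^{\mathrm ijm})|^2$. Therefore $\E\|\pi_n-\mathcal B\pi_n\|_\circ^2=o(\delta)$.

Differentiating along the segment from $\pi$ to $\pi_n$ gives
\begin{equation}\label{eq:segment}
(\mathcal B\pi_n-\pi)(f)=\nu(T_0^{\tilde\pi}f),\qquad \tilde\pi=\int_0^1\mathcal B(\pi+\xi\nu)\,d\xi .
\end{equation}
Since $T_2\psi=\psi-1$ and $\tilde\pi\to\pi$ exponentially, w.e.p.\ $T_2^{\tilde\pi}\psi\le\psi-\frac12\le\gamma'\psi$ for some $\gamma'<1$. Let
\[
\mathcal N(\nu)=\sup\{\nu(f):f\in C^2,\ f(0)=f'(0)=0,\ |f''|\le\psi\}.
\]
By \eqref{eq:diff} and \eqref{eq:segment},
\[
\mathcal N(\nu)\le\gamma'\mathcal N(\nu)+K|\bar m|+K\|\pi_n-\mathcal B\pi_n\|_\circ .
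\]
Since $\|\nu\|_\circ\le\mathcal N(\nu)+|\bar m|$, this proves \eqref{eq:emp}.

Now use the exchangeability identity $\E[\mathsf w(g(m_u')-\pi_n'(g))]=o(\delta)$. Averaging over the pinned labels replaces $\mathsf w$ by $\la\Xi\ra\zeta_t^s$. Insert \eqref{eq:ref} and \eqref{eq:zeta}, and recall that $g$ is even with $\pi(g)=0$. The terms containing $\bar m$ or $\ell_l(1)$ multiply integrals of odd functions, so they are $o(\delta)$. By \eqref{eq:mecke}, what remains is
\[
\E(\pi_n-\mathcal B\pi_n)(g)=s\Bigl(t\omega\,\pi(m^2g)+\sum_{A\ne\emptyset}\E\,\ell_A(T_{0,|A|}g)\Bigr)+o(\delta).
\]
As $g$ is smooth and $\|\tilde\pi-\pi\|_\circ\le K\|\nu\|_\circ$, \eqref{eq:segment} gives $(\mathcal B\pi_n-\pi)(g)=\nu(T_0g)+O(\|\nu\|_\circ^2)$. By \eqref{eq:diff}, $g-T_0g$ equals $m^2$ plus a constant. We conclude that
\begin{equation}\label{eq:qshift}
\E|m|^2-q=s\Bigl(t\omega\,\pi(m^2g)+\sum_{A\ne\emptyset}\E\,\ell_A(T_{0,|A|}g)\Bigr)+o(\delta).
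\end{equation}

\paragraph{Step 8: Solution of the linear system.}
When $w=0$ we have $b=t^2$, so Steps 1--7 show that $\E_0|m|^2=q+o(t)$ under $\PP_0$. For general $w$,
\begin{equation}\label{eq:W}
\frac1n\la W\ra_*=\omega|m|^2+\sum_l\omega_l\ell_l(\id)+\sum_{l<l'}w_{ll'}\ell_{\{l,l'\}}(1).
\end{equation}
Jensen's inequality gives $n\mathfrak h\le t(\E W-\E_0W)$. By \eqref{eq:qshift} and \eqref{eq:W}, $\mathfrak h\le Kt\delta$. Together with $\delta^2=O(t^2+\mathfrak h)$ this yields $\delta=O(t)$. Part (a) follows from this and \eqref{eq:tensor}. The second claim of (c) follows from \eqref{eq:emp}.

Downward induction in \eqref{eq:linear} now gives $\ell_B(f)=o(t)$ for $|B|\ge3$. Since $T_2f(0)=\tau\pi((1-m^2)^2f)$, it also gives
\begin{equation}\label{eq:two}
\ell_{\{l,l'\}}(f)=tw_{ll'}\,\mathcal G(T_2f)+o(t).
\end{equation}
For $B=\{l\}$ and smooth odd $f$, the term with $\lambda$ in \eqref{eq:linear} vanishes. Use $T_{1,1}f(0)=\tau\pi(m(1-m^2)f)$, and then $T_{1,1}f=T_2f'-(T_1f)'$, to get
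\begin{equation}\label{eq:one}
\ell_l(f-T_1f)=t\omega_l\,\mathcal G(T_{1,1}f)+o(t),\qquad \mathcal G(T_{1,1}f)=\mathcal G\bigl((f-T_1f)'\bigr)-\frac{f'(0)}\tau .
\end{equation}
Choosing any $w$ with $\omega_l\ne0$ shows that every smooth odd solution of $T_1f=f$ has $f'(0)=0$.

On the odd part of $\mathcal H_1$, the operator $T_1=\mathsf K\mathsf V$ is compact, with adjoint $\mathsf V\mathsf K$. If $\mathsf V\mathsf Kh=h$, then $f=\mathsf Kh$ satisfies $T_1f=f$. So $\tau h'(0)=f'(0)=0$, which means that $h\perp\id$. By the Fredholm alternative, $\phi-T_1\phi=\id$ has a solution, and it is smooth because $\mathsf K$ is smoothing. This proves Proposition~\ref{prop:constants}(ii).

Taking $f=\phi$ in \eqref{eq:one} gives $\ell_l(\id)=t\omega_lV_0/4+o(t)$. This and \eqref{eq:two}, averaged over the pins, prove (b).

Finally, \eqref{eq:diff} gives $T_{0,1}g=g'-T_1g'-2\,\id$. Hence
\[
\ell_l(T_{0,1}g)=t\omega_l\bigl(\mathcal G(T_{1,1}g')-V_0/2\bigr)+o(t).
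\]
Also $\sum_l\omega_l=2\omega$ and $\pi(m^2g)+\mathcal G(T_2T_{0,2}g)=\mathcal G(T_{0,2}g)$. So the right side of \eqref{eq:qshift} is $st\omega(V_1-V_0)+o(t)$, which completes (c).\hfill$\square$

\subsection*{Exponential moments of the overlaps}

Define
\[
\Sigma_s(w)=s\omega^2(V_1-V_0)+\frac{V_0}4\sum_l\omega_l^2+\chi\sum_{l<l'}w_{ll'}^2 .
\]

\begin{supplemma}\label{lem:laplace}
For $t$ as in Theorem~\ref{thm:response}:
\begin{enumerate}
\item[(i)] $\log\E_0e^{tW}=n\{t\omega q+t^2\Sigma_1(w)/2+o(t^2)\}$, and $\KL(\PP_{1,t}\|\PP_0)=nt^2\{\Sigma_1(w)/2+o(1)\}$.
\item[(ii)] Under $\PP_0$, $\log\la e^{tW}\ra=n\{t\omega q+t^2\Sigma_0(w)/2+o_P(t^2)\}$. The divergence of $\la\cdot\ra_t$ from $\la\cdot\ra$ is $nt^2\{\Sigma_0(w)/2+o_P(1)\}$.
\item[(iii)] Let $R=(\sigma^1,\sigma^2)$. Then $\E_{\mathbb Q}(R-q)^2=o(t)$, uniformly over laws with $\KL(\mathbb Q\|\PP_0)\le Knt^2$.
\end{enumerate}
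\end{supplemma}

\begin{proof}
By Theorem~\ref{thm:response} for $\pm w$, the derivative of $t'\mapsto\log\E_0e^{t'W}$ at $t'=\xi t$ is $n\{\omega q+\xi t\Sigma_1(w)+o(t)\}$, for each fixed $\xi\ne0$. This derivative is monotone, so we may integrate in $\xi$. The divergence is $t$ times the derivative minus the function. This proves (i).

Applying (i) to $w=\pm\sigma^1\sigma^2$ and using \eqref{eq:DV} gives
\[
\E_{\mathbb Q}|R-q|\le Kt+\KL(\mathbb Q\|\PP_0)/(nt).
\]
Take $\mathbb Q=\PP_0$ and replace $t$ by a sequence $t'$ with $n^{-1/2}\ll t'\ll t$. This shows that $\E_0\bigl||m|^2-q\bigr|=o(t)$. The argument for (i), applied in probability, now proves (ii).

By Lemma~\ref{lem:rigid}, $|R-q|\le\varepsilon$ w.e.p.\ under $\PP_0$. By \eqref{eq:DV}, the complement has $\mathbb Q$-probability at most $K_\varepsilon t^2$. Hence $\E_{\mathbb Q}(R-q)^2\le K\varepsilon t+K_\varepsilon t^2$, which proves (iii).
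\end{proof}

We will use the following interaction on replicas $\sigma^0,\dots,\sigma^N$:
\[
w_N=\frac1{N(N-1)}\sum_{1\le l\ne l'\le N}\sigma^l\sigma^{l'}-\frac2N\sum_{l=1}^N\sigma^0\sigma^l .
\]
It has $\omega=-1$, $\omega_0=-2$, and $\omega_l=0$ for $l\ge1$. Therefore
\begin{equation}\label{eq:wN}
\Sigma_s(w_N)=V_s+O(1/N).
\end{equation}

\subsection*{Proof of Proposition~\ref{prop:constants}(iii)}

By convexity, $\Sigma_1(w)\ge0$ for every $w$. Taking for $w$ the average of all pair products of $N$ replicas and letting $N\to\infty$ gives $V_1\ge V_0$.

For positivity take $s=0$ and $w=w_N$, and put $h_i=N^{-1}\sum_{l\ge1}\sigma_i^l$. The constants below do not depend on $N$. Discard the vertices of large degree and color the others greedily. This gives, w.e.p., an independent set $I$ determined by $(G,e)$, with bounded degrees and $\sum_{i\in I}m_i^2\ge n/K$. By Lemma~\ref{lem:rigid} and Cauchy--Schwarz, also $\sum_{i\in I}h_i^2\ge n/K$ w.e.p.

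For $i\in I$, let $\epsilon_i$ be $\sigma_i^0$ minus its conditional mean under $\la\cdot\ra_t$ given all other labels of all replicas. W.e.p.\ the orientation does not affect these conditional laws, because $(e,\sigma^0)\to\sqrt q$. The conditional variance of $\epsilon_i$ is then at least $1/K$. For distinct $i,j\in I$, flipping $\sigma_i^0$ changes $\epsilon_j$ by $O(1/n)$. So $S=\sum_{i\in I}h_i\epsilon_i$ satisfies, w.e.p.,
\[
\la S^2\ra_t\le Kn,\qquad |\Cov_t(W,S)|=2\sum_{i\in I}\la h_i^2\epsilon_i^2\ra_t\ge n/K .
\]
Thus the derivative of $\la W\ra_t$ in $t$, which is the variance of $W$, is at least $n/K$. This holds uniformly for tilts in $[t,2t]$, so $\Sigma_0(w_N)\ge1/K$. Now let $N\to\infty$ in \eqref{eq:wN}.\hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:main}}

Since $\|\Gamma\|^2=\la R^2\ra$ and $\la R\ra=|m|^2$,
\[
\|\Gamma\|^2=q^2+2q(|m|^2-q)+\la(R-q)^2\ra .
\]
Theorem~\ref{thm:response}(c) and Lemma~\ref{lem:laplace}(iii) give the statement about the Bayes risk. Also $n^{-2}\sigma^\top\Gamma\sigma\ge(m,\sigma)^2\ge2q(m,\sigma)-q^2$. Hence, for every $\sigma$,
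\begin{equation}\label{eq:loss}
L(\Gamma,\sigma)\le1+q^2+2q\bigl\{|m|^2-2(m,\sigma)\bigr\}+\la(R-q)^2\ra .
\end{equation}

\paragraph{Upper bounds.}
Let $Q$ be in the joint ball. Draw $(G,\sigma^0)\sim Q$, and attach $e$ through its conditional law under $\PP_0$ given $(G,\sigma^0)$. Draw $\sigma^1,\dots,\sigma^N$ independently from $\Pi^e$. The resulting law has divergence at most $C_n$ from $\PP_0$. For $w=w_N$, the mean of $W/n$ under this law is the mean of $|m|^2-2(m,\sigma^0)$. By \eqref{eq:DV} and Lemma~\ref{lem:laplace}(i), it is at most
\[
-q+\frac t2\Sigma_1(w_N)+\frac{C_n}{nt}+o(t).
\]
Choose $t^2=2C_n/(n\Sigma_1(w_N))$. By \eqref{eq:loss} and Lemma~\ref{lem:laplace}(iii),
\[
\mathcal R_{\mathrm{rob},n}(C_n)\le1-q^2+\bigl(2q\sqrt{2\Sigma_1(w_N)}+o(1)\bigr)\sqrt{C_n/n}.
\]
Now let $N\to\infty$ and use \eqref{eq:wN}.

For the posterior ball, fix $(G,e)$ and replace $Q$ by $\frac12\{Q(\sigma)+Q(-\sigma)\}\{1+\sgn(e,\sigma)\}$. This leaves the expected loss unchanged, and the new law has divergence at most $C_n$ from $\Pi^e$. The same argument applies, with Lemma~\ref{lem:laplace}(ii) in place of (i).

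\paragraph{Lower bounds.}
Fix $\varepsilon\in(0,1)$, and take $w=w_N$ and $t^2=2(1-\varepsilon)C_n/(n\Sigma_s(w_N))$.

For $s=1$, let $Q$ be the law of $(G,\sigma^0)$ under $\PP_{1,t}$. By Lemma~\ref{lem:laplace}(i) and data processing, it lies in the joint ball for large $n$. For $s=0$, let $Q$ be the law of $\sigma^0$ under $\la\cdot\ra_t$. Since $\Pi^e\le2\Pi_n$ and $C_n\to\infty$, Lemma~\ref{lem:laplace}(ii) places it in the posterior ball with probability tending to one.

Even given $(G,e)$ and $Q$, no action has conditional expected loss below $1-\|\la\sigma^0\sigma^{0\top}\ra_t\|^2$. Write $\sigma^0=m+\bar\sigma^0$. By Theorem~\ref{thm:response}, in $L^1$,
\[
\|\la\sigma^0\sigma^{0\top}\ra_t\|^2=|m|^4+4|m|^2\la(m,\bar\sigma^0)\ra_t+o(t)=q^2+2q(|m|^2-q)-2qtV_0+o(t).
\]
For $s=0$ we have $|m|^2-q=o_P(t)$. For $s=1$ we have $\E|m|^2-q=-t(V_1-V_0)+o(t)$. In both cases the minimax risk is at least $1-q^2+2qtV_s+o(t)$, in probability when $s=0$. Letting $N\to\infty$ and $\varepsilon\downarrow0$ gives the constant $2q\sqrt{2V_s}$. Since $\rho_n^\star\le\rho_{\mathrm{rob},n}$ and $\mathcal R_n^\star\le\mathcal R_{\mathrm{rob},n}$, the theorem follows.\hfill$\square$

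\subsection*{Proof of Theorem~\ref{thm:regret}}

Attach $e$ to $Q$ as above. Let $m^Q$ and $\Gamma^Q$ be the conditional means of $\sigma$ and $\sigma\sigma^\top$ given $(G,e)$ under $Q$. The regret is at most $\E_Q\|\Gamma^Q-\Gamma\|^2$.

Given $(G,e)$, draw $\sigma^1,\dots,\sigma^N$ from $Q(\cdot\mid G,e)$ and $\tilde\sigma^1,\dots,\tilde\sigma^N$ from $\Pi^e$, all independently. By the chain rule, their joint law with $(G,e)$ has divergence at most $NC_n$ from $\PP_0$. Expanding each squared overlap around $q$ and using Lemma~\ref{lem:laplace}(iii) gives, uniformly in $Q$,
\begin{align*}
\E_Q\|\Gamma^Q-\Gamma\|^2&=\E\bigl\{(\sigma^1,\sigma^2)^2-2(\sigma^1,\tilde\sigma^2)^2+(\tilde\sigma^1,\tilde\sigma^2)^2\bigr\}\\
&=2q\,\E_Q|m^Q-m|^2+o\bigl(\sqrt{C_n/n}\bigr).
\end{align*}
Now take
\[
w=\frac1{N(N-1)}\sum_{l\ne l'}(\sigma^l-\tilde\sigma^l)(\sigma^{l'}-\tilde\sigma^{l'}).
\]
The mean of $W/n$ is $\E_Q|m^Q-m|^2$. All $\omega_l$ vanish, so $\Sigma_1(w)=8\chi/(N(N-1))$. By \eqref{eq:DV} and Lemma~\ref{lem:laplace}(i), optimized in $t$,
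\[
\E_Q|m^Q-m|^2\le\bigl(4\sqrt{\chi/(N-1)}+o(1)\bigr)\sqrt{C_n/n}.
\]
Since $N$ is arbitrary, the theorem follows.\hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:critical}}

We use the notation of the proof of Proposition~\ref{prop:constants}(i). Constants now depend only on $\theta$, and $q_4=\pi(m^4)$.

\paragraph{Step 1: The fixed point.}
By \eqref{eq:inv}, the iterates $(T_2^{\bar\pi})^r1$ do not tend to zero, so $\varrho\ge1$. Hence $1\le\tau(1-e^{-y_0})/y_0$, which gives $q=O(\Delta)$.

The first identity in \eqref{eq:inv} shows that the even moments of $\pi_\xi$ are at most those of $\pi$. Thus $T_2^{\bar\pi}m^2=\tau\theta^2m^2+O(q)$ uniformly. Apply $\Lambda$, using $\Lambda(1)=q/2$ and $\Lambda(m^2)=q_4/12$. Since $\tau\theta^2\to\theta^2<1$, this gives $q_4=O(q^2)$.

The same identity gives $\pi_\xi(m^2)=\xi\tau q+O(q^2)$. Therefore
\[
T_2^{\bar\pi}1=\tau(1-\tau q)+O(qm^2+q^2).
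\]
Applying $\Lambda$ yields $1=\tau(1-\tau q)+O(q^2)$, so $q=\Delta+O(\Delta^2)$.

\paragraph{Step 2: The resolvents.}
The map $m\mapsto\mathsf K\mathsf U_m$ is bounded, and smooth in operator norm near $0$. Since $\pi$ is symmetric, $T_p=\mathsf K+O(\Delta)$ on the even part of $\mathcal H_2$ and on the odd part of $\mathcal H_1$. In both spaces $\mathsf K$ is diagonal, with norm $\tau\theta^2$ on the orthogonal complement of the lowest monomial. The diagonal entries of $T_p$ at that monomial are
\begin{align*}
T_21(0)&=\tau(1-2q+q_4)=1-\Delta+O(\Delta^2),\\
(T_1\id)'(0)&=\tau(1-3q+2q_4)=1-2\Delta+O(\Delta^2).
\end{align*}
The off-diagonal blocks are $O(\Delta)$. Block inversion therefore gives
\[
\psi=\frac1\Delta+O(1),\qquad \phi=\frac{\id}{2\Delta}+O(1),\qquad (I-T_2)^{-1}m^2=O(1).
\]
These bounds hold in the Hilbert norms. Substituting once more into the defining equations shows that they hold in every $C^j[-1,1]$. In particular $V_0=2/\Delta+O(1)$, $\mathcal G(1)=1/\Delta+O(1)$ and $\mathcal G(m^2)=O(1)$.

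\paragraph{Step 3: The joint constant.}
We have $g=m^2/\Delta+O(1)$ in every $C^j[-1,1]$. Expanding \eqref{eq:T} in $m'$ and using the symmetry of $\pi$ gives, uniformly,
\[
T_{0,2}g=\theta^2m^2+O(\Delta),\qquad T_{1,1}g'=2-6\theta^2m^2+O(\Delta).
\]
Since $\mathcal G$ is a positive functional,
\[
V_1=(4+O(\Delta))\,\mathcal G(1)-11\theta^2\,\mathcal G(m^2)=\frac4\Delta+O(1).\tag*{$\square$}
\]

\end{document}
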